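# The Minimax Regret of Bandit Dynamic Programming and of Every Finite Linear Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online dynamic programming when the learner observes only the total loss of its own solution. The answer holds for every adversarial linear bandit with a finite action set $X\subset\mathbb R^d$, for pseudo-regret against adaptive adversaries. The regret over $T$ trials is $(\rho+o(1))\sqrt T$, where $\rho$ is the least height of a concave function on the convex hull of $X$ that satisfies an explicit differential inequality. A penalized form of the inequality gives the regret within universal constant factors once $T$ exceeds a polynomial in $d$, however large $X$ is. Following a regularized leader with the least-squares loss estimate always attains these bounds, including the leading constant. For $0/1$ polytopes in standard form, we evaluate $\rho$ by a single concave program, up to logarithmic factors. For the dynamic programs of Binary Search Trees and Rod Cutting, the resulting rates are polynomially smaller than the general bound $\sqrt{dT\log|X|}$.

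## 1 Introduction

A learner must solve one dynamic programming problem many times while an adversary changes the costs. Rahmanian, Warmuth and Vishwanathan (2017) encode the solutions of such a problem as *multipaths*, over which the loss is linear. They give algorithms for the full information setting and leave the *bandit* setting open. In that setting the learner sees only the loss of the solution it chose. They also ask whether their regret bound is tight on every graph. We answer the bandit form of this question: what is the best possible regret on a given problem?

Paths in a directed acyclic graph are the classical example. If there are $\mathcal N$ paths spanning $d$ dimensions, exponential weights has regret $O(\sqrt{dT\log\mathcal N})$ (Bubeck et al., 2012). This is nearly tight for some graphs and polynomially loose for others (Maiti et al., 2025). For linear bandits in general, matching bounds are known for particular action sets and for worst cases over families of sets (see Lattimore and Szepesvári, 2020; Banerjee and Gopalan, 2023).

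In this paper we characterize the regret of every finite action set $X$. Consider the nonnegative concave functions $v$ on the convex hull of $X$ for which
$$
\min_{\mu\text{ on }X\text{ with mean }z}\operatorname{tr}\Big[\big(-\nabla^2v(z)\big)^{-1}\operatorname{Cov}(\mu)^{-1}\Big]\le v(z)\qquad\text{for almost every }z.
$$
We show that the minimax regret, divided by $\sqrt T$, converges to the infimum of $\sup v$ over these functions. Each such function yields an algorithm. Conversely, we build one from the value of the game.

As a concrete case, take the dynamic program for Binary Search Trees on $n$ keys, with arbitrary losses on its recursive steps. The general bound is of order $n^2\sqrt T$. Our characterization shows that the correct order is $n^{3/2}\sqrt T$, up to logarithms in $n$.

The closest earlier results are of two kinds. With full information, Srebro et al. (2011) and Gatmiry et al. (2024) show that some regularizer is always nearly optimal. With partial information, Lattimore and György (2021) turn information-ratio bounds into mirror descent algorithms, and Foster et al. (2022) give general upper and lower bounds separated by a factor that depends on $\log|X|$. For a dynamic program, $\log|X|$ is typically polynomial in the problem size. Our bounds have no such gap.

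**Paper Outline.** Section 2 defines the game and collects the known results that we use. Section 3 states and proves the characterization. Section 4 specializes it to dynamic programs and other $0/1$ polytopes. Section 5 works out examples, and Section 6 compares the bounds and lists open problems.

## 2 Background

### 2.1 The Bandit Game

Let $X\subset\mathbb R^d$ be a finite set whose convex hull $K$ has nonempty interior $K^\circ$. Any finite set with at least two points has this form inside its affine hull. A *loss* is an affine function $\ell$ with $|\ell|\le1$ on $X$.

In trial $t$ the adversary picks a loss $\ell_t$, which may depend on the earlier trials and on private randomness. Simultaneously the learner picks $x_t\in X$. It then observes only $\ell_t(x_t)$. As in Audibert et al. (2014), the minimax regret is
$$
\mathcal R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \max_{x\in X}\ \mathbb E\sum_{t=1}^T\big[\ell_t(x_t)-\ell_t(x)\big].
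$$
This is often called the pseudo-regret.

**Theorem 1 (Bubeck et al., 2012).** $\mathcal R_T=O(\sqrt{dT\ln|X|})$.

We also have $\mathcal R_T\ge\sqrt{T/2}$. To see this, take a loss that attains both $-1$ and $1$ on $X$, multiply it by independent random signs, and apply Khintchine's inequality.

We measure vectors by $\|h\|=\max_\ell\,\nabla\ell\cdot h$, where $\ell$ ranges over the losses. In this norm $K$ has diameter $2$. A *design* is a distribution $\mu$ on $X$. Its mean is $\bar x_\mu$ and its covariance is $\Sigma_\mu$. The map $\mu\mapsto\Sigma_\mu$ is concave in the semidefinite order.

### 2.2 Tools from Convex Geometry

**Barriers** (Nesterov and Nemirovskii, 1994). The body $K$ has a self-concordant barrier $B$ with parameter $\nu=O(d)$. It is convex on $K^\circ$ and tends to infinity at the boundary. Normalize it so that $\min B=B(z_0)=0$, and write $|h|_z^2=h^\top\nabla^2B(z)h$. Then:

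- The ball $\{z+h:|h|_z<1\}$ lies in $K^\circ$.
- If $|z-y|_y=a<1$, then $(1-a)|h|_y\le|h|_z\le|h|_y/(1-a)$.
- For $z\in K$, the point $z^-=(1-\frac1T)z+\frac1Tz_0$ satisfies $B(z^-)\le\nu\ln T$.

**Two designs.** Choose one of the $2d$ points $z\pm\nabla^2B(z)^{-1/2}e_i$ uniformly, and round it randomly to $X$ without changing its mean. This is the *local design* $\mu_z$ of Abernethy et al. (2008). It has mean $z$ and covariance at least $\nabla^2B(z)^{-1}/d$. By John's theorem there is also a design $\mu_0$ whose covariance $\Sigma_0$ satisfies $(x-x')^\top\Sigma_0^{-1}(x-x')\le4d$ for all $x,x'\in K$.

**Alexandrov's theorem.** A concave function $v$ has a second-order Taylor expansion at almost every point, and this defines $\nabla^2v$. The distributional Hessian of $-v$ is a positive semidefinite measure whose absolutely continuous part has density $-\nabla^2v$.

## 3 Learning Arbitrary Action Sets

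We start with the two definitions that make up the characterization.

**Definition 2 (Exploration Cost).** For $z\in K$, a positive semidefinite matrix $H$ and $\kappa\in(0,\infty]$, let
$$
\sigma_\kappa(z,H)=\min_\mu\Big\{\kappa\|\bar x_\mu-z\|+\operatorname{tr}\big(H^{-1}\Sigma_\mu^{-1}\big)\Big\}.
$$
The trace is infinite if either matrix is singular. For $\kappa=\infty$ the minimum is over designs with mean $z$.

**Definition 3 (Admissible Function).** A concave function $v:K^\circ\to[0,\infty)$ is *$\kappa$-admissible* if $\sigma_\kappa(z,-\nabla^2v(z))\le v(z)$ almost everywhere. Let $\rho(\kappa)$ be the infimum of $\sup v$ over these functions.

Both definitions are invariant under affine changes of coordinates.

**Theorem 4.** There is a universal constant $p$ with the following property. For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)\in(0,1)$ such that, for every finite $X\subset\mathbb R^d$ and every $T\ge(d/c)^p$,
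$$
(1-\varepsilon)\,\rho\big(c\sqrt T\big)\ \le\ \frac{\mathcal R_T}{\sqrt T}\ \le\ (1+\varepsilon)\,\rho\big(2\sqrt T\big).\tag{1}
$$
Consequently:

1. $\mathcal R_T=\Theta\big(\rho(\sqrt T)\sqrt T\big)$, with universal constants, for all $T$ above a fixed polynomial in $d$.
2. $\lim_{T\to\infty}\mathcal R_T/\sqrt T=\rho(\infty)$.

The proof occupies the rest of this section. It uses repeatedly that admissibility survives averaging.

**Lemma 5.** The function $\sigma_\kappa$ is lower semicontinuous, jointly convex in $(z,H)$, and nonincreasing in $H$. Suppose $v$ is $\kappa$-admissible, $\zeta$ has mean zero and a bounded density, and $z+\zeta$ stays in a compact subset of $K^\circ$. Then
$$
\sigma_\kappa\big(z,\ \mathbb E[-\nabla^2v(z+\zeta)]\big)\le\mathbb E\,v(z+\zeta)\le v(z).
$$

**Proof.** The function $\operatorname{tr}(H^{-1}\Sigma^{-1})$ is lower semicontinuous and nonincreasing in both matrices. Its joint convexity is classical (Ando, 1979), and we recall the reason. It is a fixed quadratic form of $H^{-1}\otimes\Sigma^{-1}$. Along a line, this tensor equals $W(I+tP)^{-1}(I+tQ)^{-1}W$, where $W,P,Q$ are symmetric and $P,Q$ commute. Its second derivative at $0$ is $2W(P^2+PQ+Q^2)W\succeq0$.

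Since $\Sigma_\mu$ is concave in $\mu$, the objective in Definition 2 is convex in $(z,H,\mu)$. Minimizing over the compact set of designs preserves convexity and lower semicontinuity. The displayed inequalities are Jensen's. ∎

**Conventions.** Fix $\varepsilon<1/20$. It suffices to prove (1) with $O(\varepsilon)$ in place of $\varepsilon$. We write $a\lesssim b$ for $a\le C_\varepsilon(d\ln T)^Cb$, where $C$ is universal. By taking $p$ large and $c$ small, we may assume that each quantity below that is $\lesssim T^{-1/200}$ is smaller than any required constant depending on $\varepsilon$. Set
$$
w=T^{-0.01},\qquad r=T^{-0.02},\qquad r'=T^{-0.08},\qquad\gamma=T^{-0.6},\qquad k=\lceil T^{0.7}\rceil.
$$
The function $\nu\ln T+4d^2+4-B(z^-)$ is $2\sqrt T$-admissible, as the local design at $z^-$ shows. Hence $\rho(2\sqrt T)\lesssim1$.

### 3.1 Smoothing a Concave Function

Both directions of the proof need a Hessian that changes little within one step. Convolution at a fixed scale fails near the boundary. We therefore convolve at the local scale and glue the pieces by taking a minimum, in the manner of Richberg (1968).

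For a bounded function $V$ and $y\in K^\circ$, define
$$
V^y(z)=\mathbb E\,V(z+\zeta_y),\qquad\zeta_y=r\,\nabla^2B(y)^{-1/2}\xi,
$$
on the ball $|z-y|_y\le1/2$. Here $\xi$ has independent coordinates with a fixed smooth even density supported in $[-1,1]$. Differentiating this density bounds the derivatives, measured in $|\cdot|_y$:
$$
|\nabla^iV^y|\lesssim r^{-i}\sup|V|\qquad(i\le3).\tag{2}
$$
If $V$ is concave with values in $[0,A]$, it is $4A$-Lipschitz on the ball of radius $3/4$ about $y$. Therefore $|V^y-V|\lesssim rA$.

**Lemma 6.** Let $f_j$ be finitely many concave functions with $0\le f_j\lesssim1$, and put
$$
g(z)=\min_{j,\ y:\,|z-y|_y\le1/2}\Big\{f_j^y(z)+w|z-y|_y^2\Big\},\qquad G=g-20wB.
$$
Call a minimizing pair $(j,y)$ *active* at $z$, and let $H_{j,y}(z)=-\nabla^2f_j^y(z)+w\nabla^2B(y)$. Then:

1. $|g-\min_jf_j|\le w$, and every active pair has $|z-y|_y\le1/4$.
2. $G$ is concave. For every supergradient $q$ of $G$ at $z$, there is a convex combination $H$ of the active matrices $H_{j,y}(z)$ such that
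$$
G(z+h)\le G(z)+q\cdot h-\tfrac12h^\top Hh\qquad\text{whenever }|h|_z\le r'.
$$

**Proof.** The smoothing error is $\lesssim r$, so it is at most $w/40$. Comparison with the choice $y=z$ gives Part 1. In particular, the minimum may be restricted to a compact set of pairs, and it is attained.

Fix $z$, and let $\mathcal Y$ be the compact set of pairs with $|z-y|_y\le1/3$. Suppose $|z'-z|_z\le1/20$. By the comparison of local norms, every pair active at $z'$ belongs to $\mathcal Y$, and every pair in $\mathcal Y$ has $|z'-y|_y<1/2$. On this neighborhood, $G$ is thus the minimum over $\mathcal Y$ of the smooth functions
$$
G_{j,y}=f_j^y+w|\cdot-y|_y^2-20wB.
$$
Since $\nabla^2B(z')\succeq\nabla^2B(y)/4$,
$$
-\nabla^2G_{j,y}(z')\succeq-\nabla^2f_j^y(z')+3w\nabla^2B(y).
$$
So $G$ is locally concave, and hence concave.

When $|z'-z|_z\le r'$, inequality (2) shows that the Hessians of $f_j^y$ at $z$ and $z'$ differ by $\lesssim r'/r^3=w^2$. Therefore $-\nabla^2G_{j,y}(z')\succeq H_{j,y}(z)$. By Danskin's theorem, $q$ is a convex combination of the gradients of the active $G_{j,y}$ at $z$. Averaging their Taylor bounds with the same weights gives Part 2. ∎

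### 3.2 The Regularized Leader

Let $\kappa=2\sqrt T$, and take a $\kappa$-admissible $v$ with $A:=\sup v\le\rho(\kappa)+w$. Apply Lemma 6 to the single function $v$. In trial $t$ there are $n_t=T-t+1$ trials left. The algorithm computes the maximizer $z_t$ of
$$
\phi_t(z)=\sqrt{n_t}\,g(z)-40w\sqrt T\,B(z)-\sum_{i<t}\hat\ell_i\cdot z.
$$
Up to a linear term, $\phi_t$ equals $\sqrt{n_t}\,G$ minus at least $20w\sqrt T$ times $B$. Thus $\phi_t$ is concave, and Lemma 6 provides a matrix $H_t$ with
$$
\phi_t(z_t+h)\le\phi_t(z_t)-\tfrac12\sqrt{n_t}\,h^\top H_th-5w\sqrt T\,|h|_{z_t}^2\qquad(|h|_{z_t}\le r').\tag{3}
$$
Alexandrov's theorem gives $-\nabla^2v^y(z)\succeq\mathbb E[-\nabla^2v(z+\zeta_y)]$. Hence Lemma 5 gives $\sigma_\kappa(z_t,H_t)\le v(z_t)$.

**Prediction.** Let $\mu$ attain $\sigma_\kappa(z_t,H_t)$. The algorithm samples $x_t$ from the design
$$
(1-w-\gamma)\mu+w\mu_{z_t}+\gamma\mu_0,
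$$
whose mean and covariance we denote by $\bar x_t$ and $\Sigma_t$. It draws a sign $y_t$ with mean $\ell_t(x_t)$ and forms the least-squares estimate
$$
\hat\ell_t=y_t\,\Sigma_t^{-1}(x_t-\bar x_t).
$$
Given the past, this estimate has mean $\nabla\ell_t$ and second moment matrix $\Sigma_t^{-1}$.

**Regret Bound.** The two auxiliary designs ensure that
$$
|\hat\ell_t\cdot h|\le\sqrt{4d/\gamma}\,\sqrt{d/w}\;|h|_{z_t}\lesssim T^{0.305}|h|_{z_t}.
$$
The coefficient on the right is smaller than $5w\sqrt Tr'=5T^{0.41}$. By (3) and concavity, the maximum of $\phi_t(z)-\hat\ell_t\cdot z$ lies within distance $r'$ of $z_t$. Maximizing the quadratic in (3), and accounting for the change in $n_t$, we obtain
$$
\max\phi_{t+1}\le\max\phi_t-\hat\ell_t\cdot z_t+\frac{\hat\ell_t^\top H_t^{-1}\hat\ell_t}{2\sqrt{n_t}}-\big(\sqrt{n_t}-\sqrt{n_{t+1}}\big)g(z_{t+1}).
$$

We have $\max\phi_1\le(A+w)\sqrt T$. For a comparator $x\in X$,
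$$
\max\phi_{T+1}\ge-40w\sqrt T\,\nu\ln T-\sum_t\hat\ell_t\cdot x^-,
$$
and replacing $x$ by $x^-$ changes the total loss by at most $2$. Moreover, since $2\sqrt{n_t}\le\kappa$,
$$
\|\bar x_t-z_t\|+\frac{\operatorname{tr}(H_t^{-1}\Sigma_t^{-1})}{2\sqrt{n_t}}\le\frac{(1+3w)\,v(z_t)}{2\sqrt{n_t}}+2\gamma.
$$
Sum over the trials, take expectations, and use $g\ge\max(v-w,0)$. Apart from terms that are $\lesssim w\sqrt T$, the regret is at most
$$
A\sqrt T+\mathbb E\left[\sum_{t=1}^T\frac{v(z_t)}{2\sqrt{n_t}}-\sum_{t=2}^T\big(\sqrt{n_t+1}-\sqrt{n_t}\big)v(z_t)\right].
$$
The bracket is at most $A(\frac12+\frac18\sum_nn^{-3/2})\le A$. Thus $\mathcal R_T/\sqrt T\le\rho(2\sqrt T)+\varepsilon$. Since $\mathcal R_T\ge\sqrt{T/2}$, the upper bound in (1) follows.

### 3.3 The Adversary

The adversary hides a small displacement $\delta$ of the comparator and rewards movement in that direction. It subtracts the learner's posterior mean of $\delta$, so the learner gains nothing in expectation. It also strengthens the signal as a block of trials runs out. This schedule resembles that of the insider in Kyle (1985).

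**Lemma 7.** There is $s=s(\varepsilon)\in(0,1)$ for which the following holds. For $z\in K$ and $H\succ0$, let
$$
\lambda=\min_\mu\Big\{s\|\bar x_\mu-z\|+\tfrac12\operatorname{tr}\big(H^{-1}(\Sigma_\mu+\gamma\Sigma_0)^{-1}\big)\Big\}.
$$
There are a vector $\theta$, a mean-zero random vector $\delta$ with $\delta^\top H\delta\lesssim k\lambda$ surely, and an adversary who knows $\delta$, such that for every learner and every $z'$,
$$
\mathbb E\sum_{t=1}^k\big[\ell_t(x_t)-\ell_t(z'+\delta)\big]\ge\tfrac12\mathbb E\,\delta^\top H\delta+(1-6\varepsilon)k\lambda+k\,\theta\cdot(z-z').
$$

**Proof.** *The noise.* Let $\omega$ have a smooth, positive, even density $p_0$ on $[-1,1]$ with variance $\beta>1/(1+\varepsilon)$. Define
$$
\psi(y)=\frac1{\beta\,p_0(y)}\int_y^1u\,p_0(u)\,du.
$$
Then $\psi(\pm1)=0$ and $\mathbb E\psi(\omega)=1$. For small $|a|$, the map $y\mapsto y+a\psi(y)$ is a diffeomorphism of $[-1,1]$. So $\omega+a\psi(\omega)$ has mean $a$ and a smooth positive density $p_a$. Bacchiocchi et al. (2026) use noise of this form with $\omega$ uniform.

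At $a=0$ we have $\partial_ap_a=-(p_0\psi)'=yp_0/\beta$, so the Fisher information is $1/\beta$. By continuity we can choose $s$ such that, for all $|a|\le4s$, the construction is valid and the Fisher information is at most $1+\varepsilon$.

*The optimal design.* Let $\mu$ attain $\lambda$, and write
$$
\bar x=\bar x_\mu,\quad\Gamma=\Sigma_\mu+\gamma\Sigma_0,\quad\tau=\operatorname{tr}(H^{-1}\Gamma^{-1}),\quad Q(h)=h^\top\Gamma^{-1}H^{-1}\Gamma^{-1}h.
$$
Moving $\mu$ towards a point $x$ changes its covariance at the rate $(x-\bar x)(x-\bar x)^\top-\Sigma_\mu$. Also, $\mathbb E_\mu Q(x-\bar x)\le\tau$. First-order optimality therefore gives a subgradient $\theta$ of $s\|\cdot\|$ at $\bar x-z$ such that
$$
\tfrac12Q(x-\bar x)\le\tfrac12\tau+\theta\cdot(x-\bar x)\qquad\text{for all }x\in X.\tag{4}
$$
Note that $\lambda=\theta\cdot(\bar x-z)+\tau/2$.

*The losses.* Put $b_t=(1+\varepsilon)k-t$ and $\alpha=(1+\varepsilon)^{-1/2}$. Let $\xi$ have independent coordinates with a smooth, even, compactly supported density of Fisher information at most $1$ and variance at most $1+\varepsilon$. A Gaussian multiplied by a wide squared cutoff, and then rescaled, has these properties. Set
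$$
\delta=\sqrt{b_0}\,H^{-1}\Gamma^{-1/2}\xi.
$$
Then $\delta^\top H\delta\le b_0\tau|\xi|^2\lesssim k\lambda$, and $\mathbb E\,\delta^\top H\delta\le(1+\varepsilon)^2k\tau$.

Let $\hat\delta_t$ be the posterior mean of $\delta$ given the actions and observed losses before trial $t$. The learner's sampling probabilities cancel in Bayes' formula, so this function of the history does not depend on the learner. With independent copies $\omega_t$ of $\omega$, the adversary plays
$$
\ell_t(x)=\omega_t+\psi(\omega_t)\,a_t(x),\qquad a_t(x)=\theta\cdot(x-\bar x)-\frac{\alpha}{b_t}(\delta-\hat\delta_t)^\top H(x-\bar x).
$$
On $X$, the first term of $a_t$ is at most $2s$ in absolute value. The second is $\lesssim(k\gamma)^{-1/2}$, because $b_t\ge\varepsilon k$ and $\Gamma\succeq\gamma\Sigma_0$. Thus $|a_t|\le4s$, and $\ell_t$ is a valid loss.

Given the learner's history, $x_t$ is independent of $\delta$. Consequently
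$$
\mathbb E\big[\ell_t(x_t)-\ell_t(z'+\delta)\big]=\theta\cdot(\mathbb Ex_t-z')+\frac\alpha{b_t}e_t,\qquad e_t:=\mathbb E(\delta-\hat\delta_t)^\top H(\delta-\hat\delta_t).\tag{5}
$$

*The estimation error.* We bound $e_t$ by the van Trees argument (Gill and Levit, 1995). Let $S_t$ be the gradient in $\delta$ of the log joint density of $\delta$ and the history before trial $t$. It is the score of the prior plus one martingale difference per trial. Hence
$$
\mathbb E\,S_tS_t^\top\preceq\frac{H\Gamma H}{b_0}+\sum_{i<t}\frac{H\,\mathbb E[(x_i-\bar x)(x_i-\bar x)^\top]\,H}{b_i^2}.
$$
Integration by parts in $\delta$ gives $\mathbb E(\delta-\hat\delta_t)S_t^\top=-I$. Now expand the nonnegative quantity $\mathbb E\,u^\top Hu$ for $u=\delta-\hat\delta_t+b_tH^{-1}\Gamma^{-1}H^{-1}S_t$. This yields
$$
e_t\ge2b_t\tau-b_t^2\left(\frac\tau{b_0}+\sum_{i<t}\frac{\mathbb E\,Q(x_i-\bar x)}{b_i^2}\right).
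$$
Since $\sum_{t=i+1}^kb_t\le b_i^2/2$ for $0\le i\le k$,
$$
\sum_{t=1}^k\frac\alpha{b_t}e_t\ge2\alpha k\tau-\frac{b_0\tau}2-\frac12\sum_{i=1}^k\mathbb E\,Q(x_i-\bar x).
$$
Insert (4) and sum (5) over $t$. The terms containing $\mathbb Ex_t$ cancel, and the regret is at least
$$
k\,\theta\cdot(\bar x-z')+(1-\tfrac32\varepsilon)k\tau.
$$
The lemma follows because $1-\frac32\varepsilon-\frac12(1+\varepsilon)^2\ge\frac12(1-6\varepsilon)$ and $\theta\cdot(\bar x-z)\ge0$. ∎

**The Value Function.** Consider adversaries who draw a comparator $u\in K$ with mean $z$ before play, and whose losses may depend on $u$. Let $V_n(z)$ be the supremum, over these adversaries, of the least expected regret against $u$ that a learner can achieve in $n$ trials.

Mixing two adversaries shows that $V_n$ is concave. Conditioning on $u$ shows that $V_n\le\mathcal R_n$. Furthermore,
$$
0\le V_{n-k}\le V_n\le V_{n-k}+\mathcal R_k.\tag{6}
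$$
Indeed, the adversary can append zero losses, and the learner can switch to a minimax strategy for the last $k$ trials. By Section 3.2, $\mathcal R_k\lesssim\sqrt k$ and $R:=\mathcal R_T\lesssim\sqrt T$.

Suppose that $z'+\delta$ stays in a compact subset of $K^\circ$. Then Lemma 7 implies
$$
V_n(z')\ge\mathbb E\,V_{n-k}(z'+\delta)+\tfrac12\mathbb E\,\delta^\top H\delta+(1-6\varepsilon)k\lambda+k\,\theta\cdot(z-z').\tag{7}
$$
To see this, draw $\delta$ and round $z'+\delta$ to a random point $z''$ of a fine grid, preserving the mean. Draw $u$ from a nearly optimal adversary for $V_{n-k}(z'')$. Play the block of Lemma 7, and then play that adversary.

Given $\delta$, the comparator has mean $z'+\delta$ and is independent of the first block. Lemma 7 therefore bounds the regret in that block. Given $z''$, the first block only supplies the learner with independent randomness for the remaining trials. Finally, $V_{n-k}$ is continuous on $K^\circ$, so refining the grid gives (7).

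**Regret Bound.** Apply Lemma 6 to the functions
$$
f_n=\frac{V_n+\varepsilon R}{\sqrt n},\qquad\varepsilon^2T/9\le n\le T.
$$
Taking $n=T$ shows that $g\le(1+\varepsilon)R/\sqrt T+w\le2R/\sqrt T$.

Let $(n,y)$ be active at $z$. Since $\varepsilon R/\sqrt n\le f_n^y(z)\le g(z)$, we have $n\ge\varepsilon^2T/4$. Thus $n-k$ is also an index of the family, and minimality gives $f_n^y(z)\le f_{n-k}^y(z)$. It follows that
$$
V_n^y(z)-V_{n-k}^y(z)\le\big(\sqrt n-\sqrt{n-k}\big)f_n^y(z)\le\frac{k\,g(z)}{2\sqrt{n-k}}.\tag{8}
$$

Use Lemma 7 at $z$ with
$$
H=\sqrt n\,H_{n,y}(z)=-\nabla^2V_n^y(z)+w\sqrt n\,\nabla^2B(y).
$$
The local design shows that $\lambda\lesssim1/(w\sqrt T)$. Hence $|\delta|_y^2\lesssim k/(w^2T)\lesssim T^{-0.28}$, and in particular $|\delta|_y\le r'$.

For $|h|_y\le r'$, inequalities (2) and (6) show that $\nabla^2V_{n-k}^y(z+h)$ and $\nabla^2V_n^y(z)$ differ by
$$
\lesssim\sqrt k/r^2+\sqrt T\,r'/r^3\lesssim T^{0.48}.
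$$
This is smaller than $w\sqrt n$. Therefore $-\nabla^2V_{n-k}^y(z+h)\preceq H$, and Taylor's theorem gives
$$
\mathbb E\,V_{n-k}^y(z+\delta)\ge V_{n-k}^y(z)-\tfrac12\mathbb E\,\delta^\top H\delta.
$$
Now average (7) over $z'=z+\zeta_y$. Its last term has mean zero. Together with (8), we obtain
$$
(1-6\varepsilon)\lambda\le\frac{g(z)}{2\sqrt{n-k}}.
$$

Set $\kappa=s\varepsilon\sqrt T$, so that $\kappa\le2s\sqrt n$. If $\mu$ attains $\lambda$, the design $(\mu+\gamma\mu_0)/(1+\gamma)$ shows that
$$
\sigma_\kappa\big(z,H_{n,y}(z)\big)\le(1+\gamma)\,2\sqrt n\,\lambda+2\gamma\kappa\le\frac{g(z)}{1-7\varepsilon}+w.
$$
This holds for every active pair. By Lemmas 5 and 6, the same bound holds for $\sigma_\kappa(z,-\nabla^2G(z))$ at almost every $z$.

Finally, define
$$
v(z)=\frac{G(z^-)}{1-7\varepsilon}+\sqrt w.
$$
Its Hessian is that of $G$ at $z^-$ multiplied by a factor greater than one. Replacing $z^-$ by $z$ adds at most $2\kappa/T$ to the exploration cost. Also, $g(z^-)-G(z^-)=20wB(z^-)\lesssim w$. The term $\sqrt w$ absorbs these errors, so $v$ is $\kappa$-admissible. Its supremum is at most $(1+O(\varepsilon))R/\sqrt T$. Since $\rho$ is nondecreasing, this proves the lower bound in (1).

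### 3.4 Finite Horizons vs the Limit

If $v$ is $\kappa$-admissible and $a\ge1$, then $av$ is $a\kappa$-admissible. Thus $\rho(\kappa)\le\rho(a\kappa)\le a\rho(\kappa)$, and (1) gives Part 1 of Theorem 4.

For Part 2 it remains to show that $\rho(\infty)\le\lim_{\kappa\to\infty}\rho(\kappa)$. The limit is finite by (1) and Theorem 1. Take $\kappa$-admissible functions $v_\kappa$ whose suprema tend to it. A subsequence converges locally uniformly to a concave function $v\ge0$.

Let $\varphi$ be a smooth even probability density with small support. Wherever the convolutions are defined, Lemma 5 gives
$$
\sigma_\kappa\big(z,-\nabla^2(v_\kappa*\varphi)(z)\big)\le(v_\kappa*\varphi)(z).
$$
The Hessians converge. Along a further subsequence, the optimal designs converge to a design with mean $z$. By lower semicontinuity, the same inequality holds for $\sigma_\infty$ and $v*\varphi$.

Now rescale $\varphi$ towards a point mass. The Hessian of $v*\varphi$ tends to $\nabla^2v(z)$ wherever $v$ has a second-order expansion. So $v$ is $\infty$-admissible. This completes the proof of Theorem 4. ∎

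## 4 Online Dynamic Programming with Bandit Feedback

In the representation of Rahmanian et al. (2017), the subproblems are the nodes of a multi-DAG and the recursive steps are its multiedges. A solution is a multipath, recorded as a vector of multiedge counts. The convex hull of the multipaths is the unit-flow polytope, which is defined by linear equations and nonnegativity.

Every multipath uses exactly one multiedge at the source, so linear and affine losses coincide. Theorem 4 therefore applies to every min-sum dynamic program, with the total loss scaled to $[-1,1]$.

When the multipaths are bit vectors, we can evaluate $\rho$ more explicitly. The argument uses only the form of the polytope, so it also covers permutations and bipartite perfect matchings.

Let $X\subset\{0,1\}^m$ have affine dimension $d\ge1$, with no coordinate identically zero. We say that $X$ is in *standard form* if $K$ is the set of nonnegative points in its affine hull. A *basis* is a set of $d$ coordinates whose values determine a point of that hull. Define the concave program
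$$
\Phi=\max_{f\in K}\ \min_{\text{bases }I}\ \sum_{e\in I}\sqrt{f_e}.
$$

**Theorem 8.** If $X$ is in standard form and $2m^2\le\kappa\le\infty$, then
$$
\frac{\Phi}{12\sqrt{\ln2m}}\le\rho(\kappa)\le6\,\Phi\sqrt{2+\ln d}.
$$
Hence $\mathcal R_T$ is within a factor $O(\sqrt{\log 2m})$ of $\Phi\sqrt T$ for all $T$ above a fixed polynomial in $m$.

**Proof.** *Upper bound.* We chain the entropies of coarse descriptions of the solution. Dong and Van Roy (2018) and Gouverneur et al. (2024) use related ideas for Bayesian bandits.

Take a saddle point $(f,a)$ of $\sum_ea_e\sqrt{f_e}$, where $a$ ranges over mixtures of indicator vectors of bases. Then $a$ is a mixture of bases of minimum weight for the weights $\sqrt{f_e}$. Optimality of $f$ implies that $f_e>0$ whenever $a_e>0$, and that
$$
\sum_{e:\,a_e>0}\frac{a_ex_e}{\sqrt{f_e}}\le\Phi\qquad(x\in X).\tag{9}
$$

Let $\tau_j=2^j/(4\Phi)$, and let $J$ be the first positive index with $\tau_J>1$. Put $E_j=\{e:\sqrt{f_e}<\tau_j\}$, and let $U_j$ be the restriction of $x$ to $E_j$. Thus $U_J=x$.

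For a minimum-weight basis $I$, the coordinates in $I\cap E_j$ determine $U_j$, since otherwise an exchange would lower the weight. By (9), any two solutions both vanish on $I\cap E_0$ for some basis $I$ in the mixture. So $U_0$ is constant on $X$.

Code the bits in $I\cap E_j$ with probabilities proportional to $d^{-(\text{number of ones})}$. The normalizer is at most $(1+1/d)^d$, whose logarithm is at most $1$. Averaging over $I$ shows that, under any design, the entropy satisfies
$$
\operatorname{Ent}(U_j)\le1+\ln d\cdot\mathbb E\sum_{e\in E_j}a_ex_e.
$$
Let $d_j$ be the dimension of the space of directions of the affine hull that vanish on $E_j$. Then $d_j\le\sum_{e\notin E_j}a_e$. Summing geometric series and using (9), we get
$$
\sum_{j=1}^J\frac{\operatorname{Ent}(U_j)}{\tau_j}\le2\Phi(2+\ln d),\qquad\sum_{j=1}^J\tau_jd_{j-1}\le4\Phi.\tag{10}
$$

For $\eta>0$, define the concave function
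$$
v(z)=\frac{4\Phi}\eta+\max_{\mu:\,\bar x_\mu=z}\ \sum_{j=1}^J\frac\eta{\tau_j}\operatorname{Ent}_\mu(U_j).
$$
The term $j=J$ makes the maximizer $\mu$ fully supported and nondegenerate for $z\in K^\circ$. Hence $v$ is smooth, and $H=-\nabla^2v(z)$ satisfies
$$
h^\top Hh=\min\Big\{\sum_j\frac\eta{\tau_j}\mathbb E_\mu\big[\mathbb E_\mu(\chi\mid U_j)^2\big]\ :\ \mathbb E_\mu\chi=0,\ \ \mathbb E_\mu[\chi x]=h\Big\},
$$
where $\chi$ ranges over real functions on $X$.

Put $D_j=\mathbb E_\mu[x\mid U_j]-\mathbb E_\mu[x\mid U_{j-1}]$. Every feasible $\chi$ has $h=\sum_j\mathbb E_\mu[\mathbb E_\mu(\chi\mid U_j)D_j]$. By Cauchy–Schwarz,
$$
H^{-1}\preceq\sum_j\frac{\tau_j}\eta\operatorname{Cov}(D_j).
$$
Each $\operatorname{Cov}(D_j)$ is at most $\Sigma_\mu$ and has rank at most $d_{j-1}$. So (10) gives $\operatorname{tr}(H^{-1}\Sigma_\mu^{-1})\le4\Phi/\eta\le v(z)$, and $v$ is $\infty$-admissible. The choice $\eta^2=2/(2+\ln d)$ gives the stated bound.

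*Lower bound.* Let $v$ be $\kappa$-admissible with supremum $A$. We may assume that $A\le\Phi$, and hence that $A\le m$.

Some point of $K$ has all coordinates at least $1/m$. Let $f$ be the average of this point and a maximizer for $\Phi$. Then $f_e\ge1/(2m)$, and every basis has weight at least $\Phi/\sqrt2$.

Let $D$ be the set of directions $h$ of the affine hull with $|h_e|\le f_e$ for all $e$. Standard form gives $f+D\subseteq K$. Choose coordinates in which the largest ellipsoid inside $D$ is the unit ball, and write $h_e/f_e=u_e\cdot h$. Then $|u_e|\le1$.

John's theorem gives weights $a_e\ge0$, supported on unit vectors $u_e$, with $\sum_ea_eu_eu_e^\top$ equal to the identity. By Cauchy–Binet, $a$ is the mean indicator vector of a basis $I$ drawn with probability $\det(\sqrt{a_e}\,u_e:e\in I)^2$. Therefore $\sum_ea_e\sqrt{f_e}\ge\Phi/\sqrt2$.

Let $\zeta$ have independent Gaussian coordinates of mean zero and standard deviation $b=1/(4\sqrt{2\ln2m})$. In the norm with unit ball $D$ we have $\mathbb E\|\zeta\|_D\le1/4$. So $\zeta\in D/2$ with probability at least $1/2$.

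On $f+D/2$, the function $v$ is $2A$-Lipschitz in this norm. Extend it to a concave function $\tilde v$ on the whole space with the same constant. Gaussian integration by parts gives
$$
b^2\,\mathbb E\operatorname{tr}\big(-\nabla^2\tilde v(f+\zeta)\big)\le-\mathbb E\,\zeta\cdot\nabla\tilde v(f+\zeta)\le A/2.
$$
Hence $H=\mathbb E[-\nabla^2v(f+\zeta)\mid\zeta\in D/2]$ has trace at most $A/b^2$. Lemma 5 provides a design $\mu$ with $\operatorname{tr}(H^{-1}\Sigma_\mu^{-1})\le A$ and $\|\bar x_\mu-f\|\le A/\kappa\le1/(2m)$.

Each $x_e$ is a bit with mean at most $2f_e$ under $\mu$, so $u_e^\top\Sigma_\mu u_e\le2/f_e$. Cauchy–Schwarz and Jensen's inequality now give
$$
\frac Ab\ge\operatorname{tr}\Sigma_\mu^{-1/2}=\sum_ea_e\,u_e^\top\Sigma_\mu^{-1/2}u_e\ge\sum_ea_e\sqrt{f_e/2}\ge\frac\Phi2.\qquad∎
$$

## 5 Applications

In each example the adversary may assign arbitrary losses to the multiedges, provided that every solution has total loss in $[-1,1]$.

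We use two estimates of $\Phi$. A point with all coordinates at least $1/m$ gives a lower bound. If positive weights $y_e$ satisfy $y\cdot x\le Y$ on $X$, then Cauchy–Schwarz gives an upper bound. Together,
$$
\frac d{\sqrt m}\le\Phi\le\Big(Y\sum_e1/y_e\Big)^{1/2}.\tag{11}
$$
Below, $\tilde\Theta$ hides logarithms in $n$, and $T$ exceeds a polynomial in $n$.

### 5.1 Binary Search Trees

**The Dynamic Programming Representation.** There is one multiedge for each interval of keys $i,\dots,j$ and each root $r$ in it. Thus $m$ and $d$ are $\Theta(n^3)$. Matrix-Chain Multiplication on $n+1$ matrices has the same multi-DAG.

**Regret Bounds.** Give this multiedge the weight $(r-i+1)(j-r+1)$. This is the number of pairs of gaps in the interval that the root separates. A tree separates each pair of its $n+1$ gaps exactly once, so $Y=\binom{n+1}2$. Also, $\sum_e1/y_e=O(n\log^2n)$. By (11) and Theorem 8, $\mathcal R_T=\tilde\Theta(n^{3/2}\sqrt T)$.

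### 5.2 Rod Cutting

**The Dynamic Programming Representation.** The graph is the complete DAG on $n+1$ nodes. Thus $m$ and $d$ are $\Theta(n^2)$.

**Regret Bounds.** Weight each edge by the length of the piece that it cuts. Then $Y=n$ and $\sum_e1/y_e=O(n\log n)$. Hence $\mathcal R_T=\tilde\Theta(n\sqrt T)$.

### 5.3 Successive Binary Choices

**The Dynamic Programming Representation.** The graph is a chain of $d$ stages with two alternatives each. Up to an affine map, $X=\{-1,1\}^d$.

**Regret Bounds.** Here the leading constant can be found exactly. The function $\sum_i\sqrt{1-z_i^2}$ is $\infty$-admissible, as the product design shows. So $\rho(\infty)\le d$.

Conversely, take any $\infty$-admissible function and any $a\in(0,1)$. By Lemma 5, a slight smoothing $v$ of it satisfies the admissibility inequality everywhere on $[-a,a]^d$.

The function $u(z)=\sum_i\sqrt{a^2-z_i^2}$ has infinite inward slope at the boundary of this cube. So $u-v$ has an interior maximizer, where $-\nabla^2v\preceq-\nabla^2u$. Every design with mean $z$ has $(\Sigma_\mu^{-1})_{ii}\ge1/(1-z_i^2)$. At the maximizer, therefore,
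$$
v(z)\ge\sigma_\infty\big(z,-\nabla^2u(z)\big)\ge\sum_i\frac{(a^2-z_i^2)^{3/2}}{1-z_i^2}\ge u(z)-\frac d2\sqrt{1-a^2}.
$$
It follows that $v(0)\ge da-\frac d2\sqrt{1-a^2}$. Letting $a\to1$ gives $\rho(\infty)=d$. Hence $\mathcal R_T=(1+o(1))\,d\sqrt T$ as $T\to\infty$.

## 6 Conclusions and Future Work

One differential inequality determines the minimax bandit regret of every finite action set, including its leading constant. A regularized leader with the least-squares estimate attains it. The table compares the resulting rates with the general bound.

| Problem | Theorem 1 | Minimax regret |
|---|---|---|
| Any finite $X$ | $O(\sqrt{dT\log\lvert X\rvert})$ | $(\rho(\infty)+o(1))\sqrt T$ |
| Binary Search Trees, Matrix Chains | $O(n^2\sqrt T)$ | $\tilde\Theta(n^{3/2}\sqrt T)$ |
| Rod Cutting | $O(n^{3/2}\sqrt T)$ | $\tilde\Theta(n\sqrt T)$ |
| $d$ Binary Choices | $O(d\sqrt T)$ | $(1+o(1))\,d\sqrt T$ |

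Several questions remain.

- We do not show that an optimal admissible function can be computed in polynomial time.
- The exponent $p$ in Theorem 4 is large, and shorter horizons are not covered.
- The lower bound needs an adaptive adversary, because it subtracts the learner's posterior mean. The upper bound also holds for oblivious adversaries, but their minimax regret may be smaller.
- If the comparator is chosen after play, our lower bound still holds. A matching upper bound for that stronger notion of regret is not proved here.
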